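\documentclass{elsart}
\usepackage{amssymb}
\usepackage{amsfonts}
\usepackage{amsmath}
\begin{document}

\begin{frontmatter}

\title{Reinsurance and Dividends with Several Contracts: a Short Proof of the Viscosity Characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short proof of the main result of Goreac (2008) on reinsurance and dividends for a company whose number of contracts is proportional to its reserve. Under a lower bound on the discount factor, that result identifies the value function as the only continuous viscosity solution of at most linear growth of a Hamilton-Jacobi-Bellman variational inequality. We show that the same bound makes immediate liquidation optimal, so that the value function is $V(x)=x$. The viscosity property then follows by substitution. Two quadratic test functions place every subsolution of at most linear growth below $V$ and every such supersolution above $V$. The proof uses neither dynamic programming nor doubling of variables.
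\end{abstract}

\end{frontmatter}

\section{Preliminaries}

An insurance company may distribute its reserve to the shareholders or keep it in order to support further business. It may also cede part of each claim to a reinsurer. The usual criterion for these decisions is the expected discounted amount of dividends paid up to ruin. It was studied by Jeanblanc, Shiryaev (1995) for a Brownian reserve, by Asmussen et al. (2000) for a diffusion model with reinsurance, and by Mnif, Sulem (2005) for compound Poisson claims.

In Goreac (2008), a solvency rule makes the number of contracts equal to $aX_t$, where $X_t$ is the reserve. With retention level $u$ and cumulative dividends $L$, the dynamics are
\[
dX_t=aX_t\,p(u_t)\,dt-\int_B f(aX_{t-},y\wedge u_t)\,\mu(dt\,dy)-dL_t .
\]
The main result has two parts. The value function is a viscosity solution of the associated variational inequality (\cite[Theorem 9]{G}), and continuous sub- and supersolutions of at most linear growth satisfy a comparison principle (\cite[Section 5]{G}). Both are obtained under a standing lower bound (A2) on the discount factor. The first part rests on comparison results for the state equation, Lipschitz continuity of the value function, the dynamic programming principle and exit time estimates. The second rests on an equivalent definition of viscosity solutions, obtained by mollification, and on doubling of variables. We know of no other proof for this model.

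In the present paper we prove both parts from one observation: under (A2), premiums increase the reserve more slowly than discounting reduces its worth. The company should therefore pay out everything at once, and $V(x)=x$. Once this smooth solution is known, a subsolution and a supersolution need not be compared with each other. Each can be compared with $V$ directly from the definition. Our only tools are integration by parts along a path and the existence of a maximum for an upper semi-continuous function tending to $-\infty$. No result of \cite{G} is used. We also do not need the convexity and Lipschitz assumptions on $f$, or the continuity of the functions being compared.

The underlying ideas are classical. That heavy discounting makes immediate depletion optimal is familiar in harvesting and dividend problems; see Alvarez, Shepp (1998) and, for processes with downward jumps, Alvarez, Rakkolainen (2009). Song, Zhu (2012, Examples 4.2 and 4.4) give a direct pathwise bound on discounted dividends and an example with a linear value function. Reppen et al. (2020) obtain $V=x$ when a random profitability is low enough. Testing a subsolution against a smooth strict supersolution is a standard device of viscosity theory, for which we refer to Crandall et al. (1992). A quadratic penalty at infinity already appears in the comparison proof of \cite{G}. Our contribution is to notice that (A2) puts this model in the liquidation regime, and to derive the whole characterization from that fact.

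Section 2 describes the model and computes the value function. Section 3 proves the viscosity property, and Section 4 proves comparison and uniqueness. Section 5 treats the example which is studied numerically in \cite{G}.

\section{The insurance problem and its value function}

Let $\mu(dt\,dy)$ be a Poisson random measure on $\mathbb{R}_+\times B$, where $B\subset(0,\infty)$ is a Borel set. Its compensator is $dt\,\pi(dy)$, with $\pi=\beta G$ for a constant $\beta>0$ and a probability measure $G$. We write $(\mathcal{F}_t)$ for the filtration of $\mu$ and $Y$ for a random variable with law $G$. A claim of size $y$ costs $f(n,y)$ to a company holding $n$ contracts. The following assumption is in force throughout.

\begin{assum}
\textbf{(A0)} The function $f:\mathbb{R}_+\times\mathbb{R}_+\to\mathbb{R}_+$ is Borel, $f(1,\cdot)$ is non decreasing, and $\nu=E[f(1,Y)]$ belongs to $(0,\infty)$.
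\end{assum}

The first two conditions follow from assumption (A1) of \cite{G}. The third is implicit there in the definition of the constant $a$ below.

Fix $k_1,k_2\geq0$, a solvency constant $\zeta_0>0$ and a minimal retention level $\underline{u}\geq0$. We set
\[
a=\frac{1}{\zeta_0\nu},\qquad
p(u)=(1+k_1)\beta\nu-(1+k_2)\beta E\left[f(1,(Y-u)^+)\right].
\]
The premium rate $p$ is bounded. Since $f\geq0$, it satisfies
\begin{equation}
ap(u)\leq c:=\frac{(1+k_1)\beta}{\zeta_0}\quad\text{for all }u\geq\underline{u}.
\label{c}
\end{equation}

A strategy consists of a measurable adapted process $u\geq\underline{u}$ and an adapted, c\`adl\`ag, non decreasing process $L$ with $L_{0-}=0$. The reserve starts from $X_{0-}=x\geq0$ and obeys
\begin{equation}
X_t=x+a\int_0^tX_s\,p(u_s)\,ds-\int_{[0,t]\times B}f(aX_{s-},y\wedge u_s)\,\mu(ds\,dy)-L_t
\label{SDE}
\end{equation}
up to and including the ruin time $\tau=\inf\{t\geq0:X_t\leq0\}$. A bounded time interval contains finitely many claims, and the equation is linear between them. Hence (\ref{SDE}) determines $X$ path by path, and the paths have locally finite variation.

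The strategy is admissible, written $(u,L)\in\mathcal{A}(x)$, if no payment exceeds the available reserve. That is, almost surely,
\begin{equation}
L_t-L_{t-}\leq X_{t-}\quad\text{for all finite }t\leq\tau.
\label{adm}
\end{equation}
For a discount factor $r$, the value function is
\[
V(x)=\sup_{(u,L)\in\mathcal{A}(x)}E\left[\int_{[0,\tau]}e^{-rs}\,dL_s\right].
\]
The condition on $r$ is that of \cite{G}, and we keep its name.

\begin{assum}
\textbf{(A2)} $r>2c$, that is, $r>2(1+k_1)\beta/\zeta_0$.
\end{assum}

\begin{prop}
\label{value}
If $r\geq c$, and in particular under \textbf{(A2)}, then $V(x)=x$ for all $x\geq0$.
\end{prop}

\begin{pf}
Paying $x$ at time $0$ and nothing afterwards is admissible, so $V(x)\geq x$.

Conversely, take $(u,L)\in\mathcal{A}(x)$ and fix a path for which (\ref{SDE}) and (\ref{adm}) hold. For $t<\tau$, integration by parts gives
\begin{align}
e^{-rt}X_t+\int_{[0,t]}e^{-rs}\,dL_s
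&=x+\int_0^te^{-rs}\left(ap(u_s)-r\right)X_s\,ds\nonumber\\
&\quad-\int_{[0,t]\times B}e^{-rs}f(aX_{s-},y\wedge u_s)\,\mu(ds\,dy)\nonumber\\
&\leq x,
\label{path}
\end{align}
because $X>0$ on $[0,t]$, $ap\leq c\leq r$ and $f\geq0$. If $\tau=\infty$, we drop the positive term $e^{-rt}X_t$ and let $t\to\infty$, which bounds the discounted dividends by $x$. If $\tau<\infty$, then
\[
\int_{[0,\tau]}e^{-rs}\,dL_s\leq e^{-r\tau}X_{\tau-}+\int_{[0,\tau)}e^{-rs}\,dL_s\leq x.
\]
The first inequality is (\ref{adm}). The second follows by letting $t\uparrow\tau$ in (\ref{path}) when $\tau>0$, and from $X_{0-}=x$ when $\tau=0$. Taking expectations gives $V(x)\leq x$.
\end{pf}

\begin{rem}
In \cite[Section 3]{G}, the constraint (\ref{adm}) is worded ``for almost every $(t,\omega)$''. We read it as holding at all times, as in Sections 1 and 2 there. A constraint holding only for Lebesgue almost every $t$ would not restrict the jumps of $L$ at all. Also, Proposition \ref{value} does not depend on whether a payment at time $\tau$ is counted. If it is not, the upper bound remains true, and the lower bound follows by paying $\theta x$ at time $0$ and letting $\theta\uparrow1$.
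\end{rem}

\section{The Hamilton-Jacobi-Bellman Variational Inequality}

The variational inequality associated with the problem is
\begin{equation}
\left\{
\begin{array}{l}
\max\{H(x,v,v'(x)),\,1-v'(x)\}=0\quad\text{for }x>0,\\
v(0)=0,
\end{array}
\right.
\label{HJB}
\end{equation}
where
\begin{align*}
H(x,v,q)=\sup_{u\geq\underline{u}}\Big\{&-rv(x)+axp(u)q\\
&+\int_B\left[v\left((x-f(ax,y\wedge u))^+\right)-v(x)\right]\pi(dy)\Big\}.
\end{align*}
In \cite{G} the positive part is not written. There one takes $aK_0\leq1$, where $K_0$ is the Lipschitz constant of $f$ in its first variable. Together with $f(0,\cdot)=0$ this gives $f(ax,y)\leq x$, so the two Hamiltonians agree. We do not need that restriction.

Test functions belong to $C^{1,1}(\mathbb{R}_+)$, that is, they have a locally Lipschitz derivative. We say that $\varphi$ touches $v$ from above (from below) at $x$ if $\varphi(x)=v(x)$ and $\varphi\geq v$ (respectively $\varphi\leq v$) on $\mathbb{R}_+$.

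\begin{defn}
(i) An upper semi-continuous function $v:\mathbb{R}_+\to\mathbb{R}$ is a viscosity subsolution of (\ref{HJB}) if $v(0)\leq0$ and
\[
\max\{H(x,\varphi,\varphi'(x)),\,1-\varphi'(x)\}\geq0
\]
for every $x>0$ and every test function $\varphi$ touching $v$ from above at $x$.

(ii) A lower semi-continuous function $v:\mathbb{R}_+\to\mathbb{R}$ is a viscosity supersolution if $v(0)\geq0$ and the same maximum is $\leq0$ for every $x>0$ and every test function $\varphi$ touching $v$ from below at $x$.

(iii) A viscosity solution is a function satisfying (i) and (ii).
\end{defn}

This is Definition 8 of \cite{G}, with the normalization $\varphi(x)=v(x)$, which is used in the proofs there, made explicit.

We need only one property of $H$. For a test function $\varphi$ and $x>0$,
\begin{equation}
H(x,\varphi,q)\leq cxq-r\varphi(x)\quad\text{if }q\geq0\text{ and }\varphi\leq\varphi(x)\text{ on }[0,x].
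\label{H}
\end{equation}
Indeed, the integrand in $H$ is then non positive, and $axp(u)q\leq cxq$ by (\ref{c}).

\begin{thm}
\label{existence}
If $r\geq c$, and in particular under \textbf{(A2)}, the value function $V$ is a viscosity solution of (\ref{HJB}).
\end{thm}

\begin{pf}
By Proposition \ref{value}, $V$ is the identity, so it is continuous and $V(0)=0$. If $\varphi$ touches $V$ from either side at $x>0$, then $\varphi(x)=x$ and $\varphi'(x)=1$. Thus $1-\varphi'(x)=0$, which gives the subsolution inequality. If $\varphi$ touches from below, then $\varphi(z)\leq z\leq\varphi(x)$ for $z\in[0,x]$, and (\ref{H}) yields $H(x,\varphi,1)\leq(c-r)x\leq0$. This gives the supersolution inequality.
\end{pf}

\section{The Comparison Theorem}

A function $v$ has at most linear growth if $|v(x)|\leq K(1+x)$ on $\mathbb{R}_+$ for some constant $K$.

\begin{thm}
\label{comparison}
Assume \textbf{(A2)}. Let $U$ be a viscosity subsolution and $W$ a viscosity supersolution of (\ref{HJB}), both of at most linear growth. Then
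\[
U(x)\leq x\leq W(x)\quad\text{for all }x\geq0.
\]
In particular, $V$ is the unique viscosity solution of (\ref{HJB}) of at most linear growth.
\end{thm}

\begin{pf}
Fix $\varepsilon>0$.

\textbf{(a)} The function $U(x)-x-\varepsilon x^2$ is upper semi-continuous and tends to $-\infty$ at infinity. It therefore attains its maximum $m$ at some $z\geq0$. Suppose that $m>0$. Then $z>0$, since $U(0)\leq0$, and the increasing function
\[
\varphi(x)=m+x+\varepsilon x^2
\]
touches $U$ from above at $z$. We have $1-\varphi'(z)=-2\varepsilon z<0$ and, by (\ref{H}) and (A2),
\begin{align*}
H(z,\varphi,\varphi'(z))&\leq cz(1+2\varepsilon z)-r(m+z+\varepsilon z^2)\\
&=-rm-(r-c)z-(r-2c)\varepsilon z^2<0.
\end{align*}
This contradicts the subsolution inequality. Hence $U(x)\leq x+\varepsilon x^2$ for all $x\geq0$.

\textbf{(b)} Likewise, $W(x)-x+\varepsilon x^2$ attains its minimum $m'$ at some $z'\geq0$. Suppose that $m'<0$. Then $z'>0$, since $W(0)\geq0$, and
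\[
\psi(x)=m'+x-\varepsilon x^2
\]
touches $W$ from below at $z'$. But $1-\psi'(z')=2\varepsilon z'>0$, which contradicts the supersolution inequality. Hence $W(x)\geq x-\varepsilon x^2$ for all $x\geq0$.

Letting $\varepsilon\downarrow0$ proves both inequalities. Any viscosity solution of at most linear growth is therefore the identity, and $V$ is such a solution by Proposition \ref{value} and Theorem \ref{existence}.
\end{pf}

Theorems \ref{existence} and \ref{comparison} contain both parts of the main result of \cite{G}.

\begin{rem}
\label{weak}
Theorem \ref{comparison} remains true if (A2) is weakened to $r>c$. Step (b) does not involve $r$. In step (a), replace $x^2$ by $g(x)=(1+x)^\gamma-1$, where $\gamma=r/c>1$. This function is smooth and superlinear, with $g(0)=0$ and $g'>0$. Moreover,
\[
cxg'(x)=r\left[(1+x)^\gamma-(1+x)^{\gamma-1}\right]\leq rg(x).
\]
For $\varphi(x)=m+x+\varepsilon g(x)$ we obtain $1-\varphi'(z)<0$ and $H(z,\varphi,\varphi'(z))\leq-rm-(r-c)z<0$, which is the same contradiction.
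\end{rem}

\section{An example}

The computations in \cite[Section 6]{G} concern claims of a fixed size $\delta$ and $f(x,y)=\rho xy$, so (A0) holds with $\nu=\rho\delta$. Both data sets have $k_1=0.2$, $\beta=0.0011$ and $r=0.07$, which gives $c=0.00132/\zeta_0$. The value of $\zeta_0$ is not listed, but (A2) holds for every $\zeta_0\geq0.038$. For all these values the exact solution is $V(x)=x$. It is attained by immediate liquidation, whatever the retention level.

The same model shows that some lower bound on $r$ is needed. Let $\zeta_0>1$ and $x>0$, take $u\equiv\delta\vee\underline{u}$, pay nothing before a fixed time $T$, and pay $X_{T-}$ at time $T$. If $N$ counts the claims, then
\[
X_t=xe^{ct}\left(1-1/\zeta_0\right)^{N_t}>0\quad\text{for }t<T.
\]
The expected discounted payment is thus
\[
xe^{(c-\beta/\zeta_0-r)T}=xe^{(k_1\beta/\zeta_0-r)T}.
\]
Letting $T\to\infty$, we see that $V(x)=\infty$ whenever $r<k_1\beta/\zeta_0$.

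\end{document}
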